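# Exponential Lower Bounds for Hierarchies of MDPs under Every Update Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Meuleau, Brafman and Benazera (2006) solve stochastic over-subscription planning problems by re-solving sub-MDPs in turn. Under a reset assumption, their two algorithms reach an optimal policy after finitely many iterations. We show that "finitely" cannot be improved to "polynomially", for these algorithms or for a much larger class. A planner in this class starts from macro-actions that abort, solves each MDP exactly, and takes its abort rewards from the root process. It may use any update order, keep every macro it has computed, and optimize all sub-tasks but one jointly in each round. For all $n$ and $d$, we construct a problem with $n$ acyclic sub-tasks, $O(nd)$ reachable states and polynomial encoding length. The optimal success probability is at least $15/16$, but every such planner stays at or below $1/8$ for $2^{d-1}$ rounds. The exponential dependence on sub-task size is optimal up to its base. The construction uses a cyclic root process and very long missions.

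## Introduction

A stochastic over-subscription planning problem (SOSP) consists of sub-tasks that interact only through variables they share with a root process. Meuleau, Brafman and Benazera (2006) give two algorithms that exploit this structure. The *sub-process pairs* algorithm optimizes the root together with one sub-task, while the other sub-tasks follow fixed macro-actions. The *abort-update* algorithm solves the root, then solves each sub-task with the root's values as rewards for aborting. Both terminate with a globally optimal policy under the reset assumption, but the proofs give no bound on the number of iterations.

One might expect that number to be small. With two sub-tasks, a step of the pairs algorithm optimizes half of the problem exactly, which is far more than a step of policy iteration does. If convergence is slow anyway, three remedies suggest themselves: choose the order of the sub-tasks carefully, keep old macros so that work is never repeated, and solve larger groups of sub-tasks together.

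We show that all three remedies together fail. In our example, each sub-task is a chain with $3d-1$ decision states, each offering two primitive actions. Suppose that the planner starts from aborting macros, solves exactly, takes abort rewards from the root, and leaves at least one sub-task to its previously computed macros in each round. Then it needs more than $2^{d-1}$ rounds to obtain even a poor approximation. This holds even if it makes its choices with full knowledge of the problem.

The difficulty does not come from a large state space. The flat MDP has $O(nd)$ reachable states and can be solved in polynomial time by linear programming. Exponential lower bounds are known for particular switching rules of policy iteration (Fearnley 2010; Zhong and Ye 2026). To our knowledge, ours is the first for exact re-optimization of sub-MDPs that holds for every order, with or without stored macros.

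## Problem Formulation

### SOSPs and Macro-Actions

We use the model of (Meuleau, Brafman and Benazera 2006). An SOSP is a family of factored MDPs $M_0,\dots,M_n$ with disjoint action sets. The process $M_0$ is the *root* and the others are *sub-tasks*. Any variable common to two sub-tasks belongs to the root. The variables of a sub-task that the root does not see are *private*. Sub-task $i$ pays a reward once, when a shared fluent $Done_i$ becomes true. Rewards are non-negative, and the value of a policy is its expected total reward.

A sub-task returns control through the action *Abort*. Under the *reset* assumption, this restores its private variables to their initial values.

A *decision state* of sub-task $i$ is a reachable state of the flat MDP at which a primitive action of $M_i$ is applicable. A *macro* for $i$ selects a primitive action or *Abort* at each decision state, and aborts elsewhere. In particular, it may depend on all root variables. We write $\bot$ for the macro that always aborts. As in the original model, macros are assumed to terminate.

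### Exact Solutions and Ties

Solving an MDP means finding a deterministic policy that is optimal at every state. When a sub-task's own primitive action is as good as returning control, the primitive action is chosen. Some such convention is needed: aborting immediately is paid the root's value, so it ties with the macro in use whenever that macro is already optimal. All other ties may be broken arbitrarily.

## Algorithms

### Re-solving Planners

A *re-solving planner* keeps a library of macros for each sub-task and works in rounds. Its choices in steps 3, 4 and 6 are unrestricted.

> 1: Initialize each library to $\{\bot\}$.
> 2: **for** round $t=1,2,\dots$ **do**
> 3: &emsp; Choose $C\subsetneq\{1,\dots,n\}$, possibly empty. Sub-tasks outside $C$ are *frozen*.
> 4: &emsp; For each frozen $i$, choose a non-empty subset $\Lambda_i$ of its library.
> 5: &emsp; Solve the root jointly with the sub-tasks in $C$, letting it call the macros in each $\Lambda_i$. Let $V$ be the optimal value on root states.
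> 6: &emsp; For any chosen sub-tasks $i$, solve $M_i$ with abort reward $V$ and add the resulting macro to its library.

Algorithm 1: Re-solving Planner

An iteration of abort-update is a round in which $C=\emptyset$, each $\Lambda_i$ holds only the latest macro, and all sub-tasks are updated. For $n\ge2$, a step of the pairs algorithm is a round that uses the latest macros, takes $C=\{i\}$ and updates only $i$. Indeed, the joint solution restricted to $M_i$ is optimal for the abort reward $V$.

Keeping all macros gives a simple upper bound, against which we will measure the lower bound.

**Theorem 1.** *Assume reset, and suppose that each sub-task has at most $m$ decision states, each with at most two primitive actions. If abort-update uses the entire libraries in step 4, then $V$ is optimal on reachable states within $n3^m$ rounds.*

*Proof.* Each sub-task has at most $3^m$ macros and starts with one of them, so one of the first $n3^m$ rounds adds nothing. In that round, the optimal macro of each sub-task was already available to the root. Hence each sub-task's value function agrees with $V$ at the states where it is called. Together, these functions form a non-negative function on the reachable states that no action improves by one step of look-ahead. Since rewards are non-negative, this function bounds the value of every policy (Puterman 1994, Section 7.2). The policy of step 5 attains it. □

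## A Hard Domain

Fix $n,d\ge1$ and a power of two $\delta\le 1/(16nd)$. We define an SOSP $H(n,d,\delta)$ with $n$ identical sub-tasks and $d$ *levels*.

### States

Besides the fluents $Done_i$, there is one shared variable, $Loc$. Its values are the *hubs* $h_1,\dots,h_d$, the *entries* $e_{ij}$ for $1\le i\le n$ and $1\le j\le d$, and *off*. Initially $Loc=h_1$. The root has a single primitive action, applicable at the hubs. From $h_j$, it moves to $e_{ij}$ with $i$ uniformly random.

Sub-task $i$ has one private variable $Step_i\in\{\mathit{idle},1,\dots,2d-1\}$, initially *idle*. Its *stage* $r$ is the state with $Loc=\mathit{off}$ and $Step_i=r$. Its decision states are its $d$ entries and its $2d-1$ stages. A move to a hub sets $Step_i$ to *idle*.

*Ending the mission* sets $Loc$ to *off* and $Step_i$ to *idle*, after which no primitive action applies. A *successful* ending also sets $Done_i$ and pays 1. *Abort* resets $Step_i$, so the reset assumption holds, and aborting at a stage yields 0.

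### Actions

For $1\le j\le d$ and $0\le r\le 2d-1$, put

$$\beta_j=(1-2\delta)\delta^{5(j-1)},\qquad \rho_j=\delta^{10(d-j+1)},\qquad \varepsilon_j=\rho_j\beta_j,$$

$$\tau_r=\delta(1-\delta)^{2d-r},\qquad \gamma=\delta^2\tau_0 .$$

These numbers satisfy

$$\delta^3/2\le\gamma\le\delta^3,\qquad \beta_{j+1}=\delta^5\beta_j,\qquad \varepsilon_j=\delta^5\varepsilon_{j+1},\qquad n\varepsilon_j\le\delta^2\beta_j. \tag{1}$$

Each stage $r$ has a level $j(r)$ and a threshold $\theta_r$:

- For $1\le j\le d$, stage $j$ has level $j$ and threshold $\beta_j/2$.
- For $2\le j\le d$, stage $2d+1-j$ has level $j$ and threshold $-\varepsilon_j$.

The actions are as follows.

| State | Action | Moves and their probabilities | Bonus |
|---|---|---|---|
| entry $e_{ij}$ | *start* | stage $2d-j$: $\tau_{2d-j}$ | $0$ |
| entry $e_{ij}$ | *wait* | stage $2d-j$: $\rho_j\tau_{2d-j}$; hub $h_j$: $1-\rho_j$ | $\varepsilon_j$ |
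| stage $r$ | *skip* | stage $r-1$: $1-\delta$ | $0$ |
| stage $r$ | *try* | stage $r-1$: $(1-\gamma)(1-\delta)$; hub $h_{j(r)}$: $\gamma/\tau_r$ | $-\gamma\theta_r/\tau_r$ |

Let $q$ be the probability left over by the listed moves. The action ends the mission successfully with probability $\delta q+\text{bonus}$, and unsuccessfully with the rest of $q$. A listed move to "stage 0" also ends the mission, and that ending is successful with conditional probability $\delta$.

These probabilities are valid. For *try*, we have $\gamma/\tau_r=\delta^2(1-\delta)^r$. Thus $q\ge\delta-\delta^2$, and the bonus has absolute value at most $\delta^2/2\le\delta q$. For *wait*, we have $q\ge\rho_j(1-\delta)$, so $0\le\varepsilon_j\le(1-\delta)q$.

All probabilities within the sub-tasks are dyadic, with $O(d\log(1/\delta))$ bits. Every primitive action of a sub-task ends the mission with positive probability.

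### How the Domain Works

If all sub-tasks wait at level $j$, the value of $h_j$ rises by about $\beta_j$. If even one of them starts instead, the rise is at most about $n\varepsilon_j$. Moreover, waiting hands the mission to a random sub-task. A newly solved sub-task therefore prefers to start whenever a frozen one would handle the chain noticeably worse.

The stages are designed so that activity at the levels after $j$ keeps the frozen macros out of date. Level $j$ can then rise only after all later levels have risen. When it does, the stored macros become useless at the later levels, which must rise again. The levels thus act as a binary counter, with level 1 most significant. The next section proves that no re-solving planner can make this counter skip ahead.

## The Lower Bound

### The Equations of a Round

Fix a round, and write its hub values as $V(h_j)=\delta+x_j$. All quantities below are evaluated at this $x$, including those attached to macros computed earlier.

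Let $\mu$ be a macro that does not abort at a decision state. Set $a_j(\mu)=1$ if it waits at level $j$, and $u_r(\mu)=1$ if it tries at stage $r$. These bits are 0 otherwise. By the table and $\tau_{r-1}=(1-\delta)\tau_r$, the value of stage $r$ under $\mu$ is $\delta+Q^\mu_r/\tau_r$, where

$$Q^\mu_0=0,\qquad Q^\mu_r=Q^\mu_{r-1}+\gamma\,u_r(\mu)\,\bigl(x_{j(r)}-Q^\mu_{r-1}-\theta_r\bigr).$$

Write $y^+=\max(y,0)$. Optimal choices at the stages give

$$Q_0=0,\qquad Q_r=Q_{r-1}+\gamma g_r^+,\qquad\text{where } g_r=x_{j(r)}-Q_{r-1}-\theta_r .$$

Put $w_j=x_j-Q_{j-1}$ and $z_j=x_j-Q_{2d-j}$. Then

$$g_j=w_j-\beta_j/2\quad(1\le j\le d),\qquad g_{2d+1-j}=z_j+\varepsilon_j\quad(2\le j\le d). \tag{2}$$

The *lag* of $\mu$ at level $j$ is $D_j(\mu)=Q_{2d-j}-Q^\mu_{2d-j}$. Calling $\mu$ at an entry of level $j$ is worth $\delta+x_j+G_j(\mu)$, where

$$G_j(\mu)=\begin{cases}-z_j-D_j(\mu)&\text{if }a_j(\mu)=0,\\ \rho_j\bigl(\beta_j-z_j-D_j(\mu)\bigr)&\text{if }a_j(\mu)=1.\end{cases} \tag{3}$$

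An entry at which only $\bot$ is available has value 0. Formula (3) covers this case if we set all bits of $\bot$ to 0 and define $Q^\bot_r=-\delta$ for all $r$.

The *error* of $\mu$ at stage $r\ge1$ is $f_r(\mu)=g_r^+-u_r(\mu)g_r$. It equals 0 if the choice there is optimal, and $|g_r|$ otherwise. Set $f_0(\bot)=\delta/\gamma$, and $f_0(\mu)=0$ for the other macros. Subtracting the two recurrences gives

$$Q_r-Q_r^\mu=\bigl(1-\gamma u_r(\mu)\bigr)\bigl(Q_{r-1}-Q^\mu_{r-1}\bigr)+\gamma f_r(\mu).$$

Since $(1-\gamma)^{2d}\ge1/2$, we obtain

$$\frac\gamma2\sum_{r=0}^{2d-j}f_r(\mu)\le D_j(\mu)\le\gamma\sum_{r=0}^{2d-j}f_r(\mu),\qquad\text{so}\quad 0\le D_k(\mu)\le2D_j(\mu)\ \text{ for }k\ge j. \tag{4}$$

Call a macro *greedy* if all its errors are 0 and each of its bits $a_j$ maximizes (3). Every macro produced in step 6 is greedy. Indeed, aborting at a stage yields 0, and aborting at an entry yields $V(e_{ij})$, which is at most the value of calling a greedy macro. The tie convention then excludes *Abort*.

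When the lag is 0, the advantage of *wait* over *start* is $\varepsilon_j+(1-\rho_j)z_j$. Hence a greedy macro $\nu$ satisfies

$$a_j(\nu)=1\ \Longrightarrow\ z_j\ge-2\varepsilon_j. \tag{5}$$

If $\nu$ tries at stage $2d+1-j$, then $z_j\ge-\varepsilon_j$ by (2), and that advantage is strictly positive. Hence

$$u_{2d+1-j}(\nu)=1\ \Longrightarrow\ a_j(\nu)=1\qquad(2\le j\le d). \tag{6}$$

Property (6) does not refer to $x$, and it also holds for $\bot$. It therefore holds for every library macro.

For $i\in C$, let $\Lambda_i$ consist of one greedy macro. For every $i$, put $G_{ij}=\max_{\mu\in\Lambda_i}G_j(\mu)$. Then $V(e_{ij})=\delta+x_j+G_{ij}$. The value of a hub is the average of the values of its entries, so

$$\sum_{i=1}^nG_{ij}=0\qquad(1\le j\le d). \tag{7}$$

### Reading the Counter

**Lemma 1.** *For every $j$, we have $z_j\le\beta_j$ and $0\le w_j-z_j\le\delta^2\beta_j$.*

*Proof.* If $z_j>\beta_j$, every term of (7) is negative, which is impossible.

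The sequence $Q_r$ is non-decreasing, so $E=w_j-z_j=Q_{2d-j}-Q_{j-1}$ is non-negative. Every stage $r$ with $j\le r\le2d-j$ has a level $k\ge j$. For such a stage,

$$g_r=z_k+(Q_{2d-k}-Q_{r-1})-\theta_r\le\beta_j+E+\beta_j .$$

Summing the increments $\gamma g_r^+$ gives $E\le2d\gamma(2\beta_j+E)$. Since $2d\gamma\le\delta^2/8$, it follows that $E\le\delta^2\beta_j$. □

Define the *digits* of the round by $B_j=0$ if $z_j\le n\varepsilon_j$, and $B_j=1$ otherwise. A macro $\mu$ *matches before $j$* if $u_k(\mu)=B_k$ for all $1\le k<j$.

**Lemma 2.** *For every $j$:*

*(a) If $\mu$ does not match before $j$, then $D_j(\mu)\ge16n\beta_j$.*

*(b) If $B_j=1$, every $\Lambda_i$ contains a macro that waits at level $j$ and matches before $j$.*

*(c) If $B_j=0$, then $g_j\le-\beta_j/4$. If $B_j=1$, then $g_j\ge\beta_j/4$.*

*Proof.* We use induction on $j$, assuming (c) for all $k<j$.

(a) Suppose $u_k(\mu)\ne B_k$ for some $k<j$. Then $f_k(\mu)\ge\beta_k/4$. By (4) and (1),

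$$D_j(\mu)\ge\gamma\beta_{j-1}/8\ge\beta_j/(16\delta^2)\ge16n\beta_j .$$

(b) Suppose $z_j>n\varepsilon_j$, and let $\mu_i\in\Lambda_i$ attain $G_{ij}$. By (3), every term of (7) is at most $\varepsilon_j$. Every term is therefore at least $-(n-1)\varepsilon_j$. A macro that starts at level $j$ has $G_j<-n\varepsilon_j$, so each $\mu_i$ waits. Formula (3) now gives $D_j(\mu_i)\le n\beta_j$. By (a), each $\mu_i$ matches before $j$.

(c) If $B_j=0$, Lemma 1 and (1) give $w_j\le2\delta^2\beta_j\le\beta_j/4$, and the claim follows from (2).

Suppose $B_j=1$, and keep the macros $\mu_i$ from (b). For each $k\ge j$, equation (7) provides an $i$ with $G_k(\mu_i)\le G_{ik}\le0$. By (3) and (4),

$$z_k\ge-D_k(\mu_i)\ge-2n\beta_j.$$

Together with Lemma 1 and (2), this gives $|g_r|\le3n\beta_j$ for $j\le r\le2d-j$. For $r<j$ we have $f_r(\mu_i)=0$, because $\mu_i$ matches before $j$ and is not $\bot$. Hence (4) yields

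$$D_j(\mu_i)\le6nd\gamma\beta_j\le\beta_j/4\qquad\text{for every }i.$$

Some $i$ has $G_j(\mu_i)\le0$, and this $\mu_i$ waits at level $j$. Thus $w_j\ge z_j\ge3\beta_j/4$, and the claim follows from (2). □

Write $[b_1\cdots b_d]=\sum_jb_j2^{d-j}$. The *count* of the round is $N=[B_1\cdots B_d]$. The *rank* of a macro is

$$\operatorname{rank}(\mu)=\max\bigl\{[u_1(\mu)\cdots u_{j-1}(\mu)\,1\,0\cdots0]\ :\ a_j(\mu)=1\bigr\},$$

with rank 0 if $\mu$ never waits. The rank depends only on the macro, and not on the round.

**Lemma 3.** *Every $\Lambda_i$ contains a macro of rank at least $N$. If $N<2^{d-1}$, then $V(h_1)\le2\delta$.*

*Proof.* The first claim is trivial if $N=0$. Otherwise, apply Lemma 2(b) to the last $j$ with $B_j=1$.

If $N<2^{d-1}$, then $B_1=0$. Since $Q_0=0$, Lemma 1 and (1) give $x_1=w_1\le2\delta^2\le\delta$. □

### The Counter Cannot Skip

**Lemma 4.** *Let $K$ be the largest rank in the libraries at the start of a round. Every greedy macro $\nu$ of that round has rank at most $\max(K,N+1)$.*

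*Proof.* By Lemma 2(c), $u_k(\nu)=B_k$ for all $k\le d$. Fix $j$ with $a_j(\nu)=1$, and let $P=[B_1\cdots B_{j-1}\,1\,0\cdots0]$. Suppose for a contradiction that $P>\max(K,N+1)$.

Since $P>N$, we have $B_j=0$. Since $P\ne N+1$, there is also a level $k>j$ with $B_k=0$. Since $P>K$, no library macro both waits at level $j$ and matches before $j$.

We first show that every $\Lambda_i$ contains a macro $\mu_i$ with

$$D_j(\mu_i)\le2n\varepsilon_j. \tag{8}$$

For $i\in C$, take the greedy macro, whose lag is 0. For frozen $i$, take a macro attaining $G_{ij}$. By (5), $z_j\ge-2\varepsilon_j$, so both $-z_j$ and $\rho_j(\beta_j-z_j)$ are at most $2\varepsilon_j$. Every term of (7) is therefore at most $2\varepsilon_j$, which implies

$$G_j(\mu_i)\ge-2(n-1)\varepsilon_j .$$

If $\mu_i$ waited at level $j$, it would not match before $j$. Lemma 2(a) would then give $G_j(\mu_i)\le2\varepsilon_j-16n\varepsilon_j$, contradicting the last inequality. So $\mu_i$ starts, and $D_j(\mu_i)=-z_j-G_j(\mu_i)\le2n\varepsilon_j$. This proves (8).

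We now call these same macros at level $k$. Let $r=2d+1-k$, so that $r\le2d-j$. By (4), (8) and (1),

$$\max\{D_k(\mu_i),\,f_r(\mu_i)\}\le\frac{4n\varepsilon_j}{\gamma}\le8n\delta^2\varepsilon_k\le\frac{\varepsilon_k}4 .$$

There are two cases for each $i$.

- If $\mu_i$ skips at stage $r$, then $f_r(\mu_i)=(z_k+\varepsilon_k)^+$ by (2). Thus $z_k\le-3\varepsilon_k/4$, and $-z_k-D_k(\mu_i)>0$. Both expressions in (3) are then positive.
- If $\mu_i$ tries at stage $r$, it waits at level $k$ by (6). Since $B_k=0$, we get $G_k(\mu_i)\ge\rho_k\bigl(\beta_k-(n+1)\varepsilon_k\bigr)>0$.

Thus $G_{ik}\ge G_k(\mu_i)>0$ for every $i$, contradicting (7) at level $k$. □

**Theorem 2.** *Let $n,d\ge1$, and let $\delta\le1/(16nd)$ be a power of two. The optimal value of $H(n,d,\delta)$ at its initial state is at least $1-\delta$. Every re-solving planner has $V(h_1)\le2\delta$ in each of its first $2^{d-1}$ rounds.*

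*Proof.* Let every sub-task wait at level 1 and skip every stage. The value $\delta+y$ of $h_1$ under this policy satisfies $y=(1-\rho_1)y+\rho_1\beta_1$. It therefore equals $\delta+\beta_1=1-\delta$.

For the planner, we show by induction that all library macros have rank at most $t-1$ at the start of round $t$. This holds for $t=1$. In round $t$, at least one sub-task is frozen, so Lemma 3 gives $N\le t-1$. By Lemma 4, the new macros have rank at most $t$, which completes the induction.

For $t\le2^{d-1}$, we thus have $N<2^{d-1}$, and Lemma 3 gives $V(h_1)\le2\delta$. □

The proof applies to every sequence of choices, so randomizing them does not help. It is also unchanged if the identical sub-tasks share their libraries.

## Consequences

### The Two Original Algorithms

**Corollary 1.** *On $H(n,d,\delta)$, the root value at $h_1$ is at most $2\delta$ throughout the first $2^{d-1}$ iterations of abort-update. For $n,d\ge2$, the same bound holds throughout the first $2^{d-2}$ passes of the pairs algorithm, where a pass solves each of the $n$ pairs once in any order.*

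*Proof.* The first claim is a case of Theorem 2. For the second, suppose that all ranks are at most $K$ when a pass begins. The sub-task solved last is frozen during the first $n-1$ steps. By Lemmas 3 and 4, those steps have count at most $K$ and produce ranks at most $K+1$. The last step then has count at most $K+1$ and produces a rank at most $K+2$. Hence all counts in pass $p$ are at most $2p-1$, and Lemma 3 applies. □

For $n=2$, the states can be encoded with $3\log_2d+O(1)$ Boolean variables. The number of iterations of either algorithm can therefore be doubly exponential in the number of domain variables.

### How Large the Sub-Tasks May Be

Consider problems with $n$ sub-tasks, each having $m=3d-1$ decision states with two primitive actions. By Theorems 1 and 2, the worst-case number of rounds of the best re-solving planner lies between

$$2^{(m-2)/3}\qquad\text{and}\qquad n\,3^m .$$

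It is polynomial in $nm$ exactly when $m=O(\log(nm))$. Solving a fraction $1-1/n$ of the decision states jointly in every round does not move this threshold.

### Flat MDPs

The result can also be stated without hierarchy.

**Corollary 2.** *For $n\ge2$, and $d,\delta$ as in Theorem 2, there is a reachability MDP with $O(nd)$ states and at most two actions per state, a partition of its choice states into $n$ blocks of size $3d-1$, and an initial policy, with the following property. Suppose each step exactly re-optimizes a union of at most $n-1$ blocks, keeping the policy fixed elsewhere. After any sequence of at most $2^{d-1}$ steps, the success probability is at most $2\delta$. The optimum is at least $1-\delta$.*

*Proof.* Take the flat MDP of $H(n,d,\delta)$ without *Abort*, with one block per sub-task. Let the initial policy start and skip everywhere. It has value $\delta$, and its macros have rank 0 and satisfy (6). These are the only properties of the initial macros that Lemma 4 and Theorem 2 require. Each step is then a round of Algorithm 1. □

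In particular, best-response dynamics can be exponentially slow in a turn-based stochastic game with two players and identical interests.

For blocks consisting of single states, a folklore argument gives the opposite conclusion. Fix an optimal policy $\pi^*$ of this MDP. Any sub-optimal policy has a state where the action of $\pi^*$ is strictly improving, and re-optimizing that two-action state selects it. Some order therefore finishes with at most one step per state. Grouping the states into two exactly solved halves makes the best order exponentially longer.

### Fair Coins Suffice

**Corollary 3.** *For infinitely many $s$, there is an SOSP with two acyclic sub-tasks, at most $s$ reachable states, and all transition probabilities in $\{0,\tfrac12,1\}$, on which every re-solving planner needs $2^{\Omega(\sqrt{s/\log s})}$ rounds to exceed value $1/8$. The optimum is at least $15/16$.*

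*Proof.* Take $n=2$ and the largest admissible $\delta$. The root action is already a fair coin toss. Every other action has at most four outcomes, with dyadic probabilities of $O(d\log d)$ bits. We simulate it by comparing a random binary fraction, one bit at a time, with at most three thresholds. This takes $O(d\log d)$ additional private states per action, arranged acyclically, each with one primitive action and $Loc=\mathit{off}$. Aborting at these states yields 0, so the equations of a round are unchanged. The total number of states is $O(d^2\log d)$. □

## Summary and Related Work

We have shown that the finite convergence theorems of (Meuleau, Brafman and Benazera 2006) cannot be strengthened to polynomial bounds. This remains true for every planner obtained by reordering the updates, storing macros, and solving proper subsets of the sub-tasks jointly.

The closest results are lower bounds for policy iteration. Melekopoglou and Condon (1994) treat single-switch rules, and Avis and Friedmann (2017) treat a round-robin rule. Fearnley (2010), building on Friedmann's constructions for games (see Friedmann 2011), gives an exponential bound for Howard's rule. It was extended to discounted MDPs by Hollanders, Delvenne and Jungers (2012). Christ and Yannakakis (2023) prove lower bounds under perturbation, and Zhong and Ye (2026) obtain an exponential bound for deterministic discounted MDPs with two actions per state.

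Howard's rule is essentially abort-update with sub-tasks that last one step, so these results already indicate that plain abort-update can be slow. That argument fails once macros are kept: every non-final round then adds a new state-action pair, and the number of rounds is linear. It also says nothing about exact joint solutions or a freely chosen order.

We borrow two ideas from Friedmann and Fearnley: the binary counter, and the nearly closed cycle whose large eventual gain appears as a tiny immediate advantage. Their constructions delay the cycle with a lane of distracting switches. In ours, the delay comes from the lag of the frozen macros. It follows from equation (7) alone, which is why the schedule does not matter.

Methods that accumulate local solutions go back to the use of Dantzig–Wolfe decomposition for MDPs (Kushner and Chen 1974; Dean and Lin 1995; Guestrin and Gordon 2002). In other settings, exponential bounds for accumulating methods are known for Kelley's method on general convex functions (see Nesterov 2004) and for the double oracle algorithm in games (Zhang and Sandholm 2024). The latter proofs also show that the largest number encoded in a library grows by at most one per round. Congestion games can have exponentially long improvement paths under every order (Fabrikant, Papadimitriou and Talwar 2004), with a growing number of players. Corollary 2 needs only two players, in a problem that is solvable in polynomial time.

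Our result has three limits. First, the root is cyclic and the good policy has exponentially long expected duration. If every call consumes one of $b$ resource units, induction on the remaining resource shows that abort-update needs $O(b)$ iterations. The bound therefore does not conflict with the good performance reported on rover problems. Second, the decomposition is part of the input, as in the original model. Third, we do not cover planners that generate macros from abort rewards of their own choosing, such as the heuristic macros of Hauskrecht *et al.* (1998) or the policy caches of Parr (1998). A polynomial guarantee for general SOSPs must use some such freedom beyond Algorithm 1.
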